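\documentclass[12pt,oneside]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert_\infty}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{The deterministic complexity of recovering\\ high-dimensional rank one tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the number of function values that a deterministic algorithm needs to
recover a $d$-variate rank one tensor with uniform error $\eps$, if the $r$th
derivatives of its factors are bounded by $M$. For $M\le r!$ we show that this
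number has the exact order $d^{1+1/r}\eps^{-1/r}$, jointly in $d$ and
$\eps\le 1/4$. For $r!<M<2^r r!$ we find its exact order in $d$ for every fixed
$\eps\le 1/4$. For all $M>r!$ we give an explicit formula that is correct up to
a factor of order $d^2\ln(2d)$, uniformly in $d$ and $\eps$. It yields the
precise exponential rate of the curse of dimensionality. This sharpens the
bounds of Krieg and Rudolf in each of their three ranges of $M$.
\end{abstract}

\noindent
{\bf Keywords:} Rank one tensors, information complexity, worst case error,
dispersion, Halton sequence, perfect splines.

\section{Introduction}

A product of $d$ smooth univariate functions is easy to approximate once we
know a point where it does not vanish. How expensive is the search for such a
point, and when does it dominate the cost of the approximation? We study these
questions for the class
\[
 F_{r,M}^d=\Big\{\bigotimes_{i=1}^d f_i \;\Big|\; f_i:[0,1]\to[-1,1],\
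 \norm{f_i^{(r)}}\le M\Big\},
\]
where $r\in\IN$, $M>0$ and the derivatives are weak derivatives. Let
$n(\eps,d)$ be the smallest $n$ for which some deterministic, possibly
adaptive, algorithm uses at most $n$ function values and has uniform error at
most $\eps$ for all $f\in F_{r,M}^d$. The constants hidden in $\lesssim$,
$\gtrsim$ and $\asymp$ depend only on $r$ and $M$. A subscript $\eps$ means that
they may also depend on $\eps$.

The problem goes back to Bachmayr, Dahmen, DeVore and Grasedyck \cite{BDDG}.
They showed that $\lesssim d^{1+1/r}\eps^{-1/r}$ values suffice if a non-zero
of $f$ is given. Following Krieg and Rudolf \cite{KR}, we call a finite set
$P\subset[0,1]^d$ an \emph{$\eps$-detector} if no $f\in F_{r,M}^d$ with
$\norm{f}>\eps$ vanishes on all of $P$. An algorithm can search $P$ for a
non-zero, apply the method of \cite{BDDG} if it finds one, and output zero
otherwise. Hence every $\eps$-detector $P$ gives
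\begin{equation}\label{eq:two-step}
 n(\eps,d)\lesssim |P|+d^{1+1/r}\eps^{-1/r},
\end{equation}
see \cite[Lemma~1]{KR}. The main theorem of \cite{KR} provides upper bounds of
the form
\[
 C^d\eps^{-1/r},\qquad
 \exp\big(C(1+\ln\eps^{-1})(1+\ln d)\big),\qquad
 Cd^2\eps^{-1/r}(1+\ln\eps^{-1})
\]
for arbitrary $M$, for $M<2^r r!$ and for $M\le r!$, respectively. In the other
direction, Novak and Rudolf \cite{NR} proved $n(\eps,d)\ge 2^d$ for
$M\ge 2^r r!$. The lower bounds of \cite{KR} are of order
$d^{c\ln(1/\eps)}$ for $M>r!$ and fixed small $\eps$. For $M\le r!$ they are
of order $d$ if $r\ge2$ and of order $\ln d$ if $r=1$.

The detectors of \cite{KR} are built from point sets of small dispersion, that
is, sets which meet every box of volume greater than some $v$. Smaller sets of
this kind have been found since. Up to constants, their sizes are
$v^{-1}d^2\ln(2d)$ by Bukh and Chao \cite{BC}, $v^{-1}d\ln\ln(8/v)$ by Arman
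and Litvak \cite{AL}, and $v^{-1}d\ln(2d)$ by Wengiel \cite{We}. For $M\le r!$,
the last result and the construction in \cite{KR} give
$n(\eps,d)\lesssim d^2\eps^{-1}$ if $r=1$ and
$n(\eps,d)\lesssim d^2\ln(2d)\,\eps^{-1/r}$ if $r\ge2$. For $r\ge 2$ and small
$\eps$, no progress on the dispersion can push this construction below the
order $d^2\eps^{-1/r}$. It uses $(r-1)d+1$ copies of a set of dispersion
$v=\eps^{1/r}/2$, and such a set has $\gtrsim d/v$ points for small $v$, see
\cite{BC}. For $M>r!$, the new sets leave both the exponent of $d$ and the base
of the exponential growth undetermined.

To state our result we need some parameters. Let $\beta_r$ be the maximum of
$\norm{g}$ over all $g\in W_\infty^r([0,1])$ with $\norm{g^{(r)}}\le1$ and
$r$-fold zeros at $0$ and $1$. We have $\beta_1=1/2$ and $\beta_2=1/16$, and
Remark~\ref{rem:beta} gives a closed formula. For $M\ge r!$ put
\[
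 a=\Big(\frac{r!}{M}\Big)^{1/r},\qquad b=(\beta_rM)^{-1/r},\qquad
 \lambda=\begin{cases}1/a &\text{if } M\le 2^r r!,\\
 2+(1-2a)/b &\text{if } M\ge 2^r r!.\end{cases}
\]
Write $\lambda=N+\theta$ with $N\in\IN$ and $0\le\theta<1$. Let $\kappa$ be the
largest integer $k\ge0$ with $\theta^k\ge\eps^{1/r}$, where $0^0=1$, and define
\[
 \Phi(\eps,d)=\eps^{-1/r}\sum_{k=0}^{\kappa}\binom dk N^{d-k}\theta^k .
\]

\begin{thm}\label{thm:main}
Let $r\in\IN$ and $M>0$. The following holds for all $d\in\IN$.
\begin{enumerate}
\item[(i)] If $M\in(r!,\infty)$ and $\eps\in(0,1)$, then
\[
 \Phi(\eps,d)\lesssim n(\eps,d)\lesssim d^2\ln(2d)\,\Phi(\eps,d).
\]
\item[(ii)] If $M\in(r!,2^r r!)$ and $\eps\in(0,1/4]$, then
\begin{equation}\label{eq:fixed}
 n(\eps,d)\asymp_\eps d^{1+1/r}+
 \begin{cases}
  d^{\kappa+1} &\text{if } r\ge2,\\
  d^{\kappa}\ln(2d) &\text{if } r=1 \text{ and } M^2\theta^\kappa\ge4\eps,\\
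  d^{\kappa} &\text{if } r=1 \text{ and } M^2\theta^\kappa<4\eps.
 \end{cases}
\end{equation}
If in addition $\eps\le\theta^{rd}$, then
\begin{equation}\label{eq:fine}
 d\,(M/r!)^{d/r}\eps^{-1/r}\lesssim n(\eps,d)
 \lesssim d\ln(2d)\,(M/r!)^{d/r}\eps^{-1/r}.
\end{equation}
\item[(iii)] If $M\in(0,r!]$ and $\eps\in(0,1/4]$, then
\[
 n(\eps,d)\asymp d^{1+1/r}\eps^{-1/r}.
\]
\end{enumerate}
\end{thm}

Part (iii) determines the complexity in the whole range where the problem is
polynomially tractable. As explained above, its upper bound for $r=1$ also
follows from \cite{KR,We}. To illustrate part (ii), take $r=2$, $M=9/2$ and
$\eps=1/100$. The bounds of \cite{KR} place the complexity between $d^3$ and
$d^9$, and its true order is $d^4$. Since $\Phi(\eps,d)\asymp_\eps N^dd^\kappa$,
part (i) has the following consequence.

\begin{cor}
For $M\ge2^r r!$ and every $\eps\in(0,1)$ we have
\[
 \lim_{d\to\infty}n(\eps,d)^{1/d}=\lfloor\lambda\rfloor .
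\]
For $r=1$ the limit is $\lfloor M/2\rfloor+1$.
\end{cor}

The proofs rest on a weight for boxes which, unlike the volume, describes the
possible supports of the functions in $F_{r,M}^d$ without losing a constant
factor in each coordinate. For the upper bounds we put many points into every
box of large weight at once, instead of copying a set that only meets these
boxes. We do so by adapting a construction of Bukh and Chao \cite{BC}. Their
construction loses a factor $d$ through the use of translates. For
$M\le 2^r r!$ we avoid this loss, because a bump in the interior of $[0,1]$
needs at least twice as much room as a bump at the boundary.

We close with some notation. We write $[d]=\{1,\dots,d\}$ and
\[
 \delta=\eps^{1/r},\qquad q=(2r-2)d+1 .
\]
A \emph{box} is a product of subintervals of $[0,1]$ of positive length, which
we call its \emph{sides}. A set of points is \emph{scattered} if any two of
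them differ in every coordinate. The symbol $|\cdot|$ denotes cardinality,
length or volume.

\section{Algorithms}

In this section we assume $M\ge r!$, so that $a\le1$. This is no restriction,
since the classes grow with $M$. An interval $I\subset[0,1]$ is called
\emph{inner} if both of its end points lie in $(0,1)$. We define its
\emph{weight} by
\[
 w(I)=\begin{cases}\min\{1,|I|/b\} &\text{if $I$ is inner},\\
 \min\{1,|I|/a\} &\text{otherwise}.\end{cases}
\]
The weight $w(B)$ of a box $B$ is the product of the weights of its sides.
Taylor expansion at the nearest end point shows $\beta_r\le 1/(2^r r!)$, that
is,
\begin{equation}\label{eq:gain}
 b\ge 2a .
\end{equation}

If $\norm{g^{(r)}}\le M$ and $g$ has distinct zeros $x_1,\dots,x_r$, the error
formula for polynomial interpolation \cite[Lemma~2]{KR} gives
\begin{equation}\label{eq:interpol}
 |g(x)|\le a^{-r}\prod_{i=1}^r|x-x_i| .
\end{equation}
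We need a sharp counterpart for functions with zeros on both sides of $x$. It
follows from a comparison with perfect splines, a classical technique in
optimal recovery, see \cite{MRW}.

\begin{lem}\label{lem:spline}
Let $y<x<z$ and $g\in W_\infty^r([y,z])$ with $\norm{g^{(r)}}\le M$. If $g$
has $r$ distinct zeros in $(y,x)$ and $r$ distinct zeros in $(x,z)$, then
$|g(x)|\le b^{-r}(z-y)^r$.
\end{lem}

\begin{proof}
Call $h\in W_\infty^r([y,z])$ \emph{simple} if $[y,z]$ splits into at most
$r+1$ intervals, on each of which $h^{(r)}$ is a.e.\ positive or a.e.\
negative, and the sign on the rightmost one is positive. We claim that a simple
function $h$ which vanishes on a set $T$ of $2r$ points satisfies
\begin{equation}\label{eq:sign}
 \sgn h(\xi)=\sgn\prod_{t\in T}(\xi-t)\qquad\text{for all }\xi\in[y,z]\setminus T.
\end{equation}
Otherwise the values of $h$ on $T\cup\{\xi\}$, read from right to left, follow
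the pattern $\le0$, $\ge0$, $\le 0$, and so on. By the mean value theorem, $h'$
follows the same pattern at $2r$ points and, inductively, $h^{(r-1)}$ follows
it at $r+2$ points. So do the integrals of $h^{(r)}$ over the $r+1$ intervals
between these points. Hence the splitting contains $r+1$ intervals with
alternating signs, the rightmost of which is negative. Together with the final
positive interval, these are too many. This proves \eqref{eq:sign}.

For every set $T\subset(y,z)$ of $2r$ points there is a simple function $S_T$
with $|S_T^{(r)}|=M$ a.e.\ that vanishes on $T$. Indeed, by the Hobby--Rice
theorem \cite{HR}, any $r$ integrable functions are orthogonal to some function
with values $\pm M$ and at most $r$ sign changes. Apply this to the Peano
kernels of the $r$ divided differences of order $r$ on consecutive points of
$T$. An $r$-fold antiderivative of the resulting function agrees on $T$ with a
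polynomial of degree less than $r$. Subtract this polynomial and adjust the
sign.

Now let $g$ vanish on $T$, where $x\notin T$. Replace one point $t\in T$ by a
point $t'\in(y,z)\setminus T$ such that $t$ lies strictly between $t'$ and $x$,
and call the new set $T'$. Then
\[
 |g(x)|\le|S_{T'}(x)| .
\]
If not, the function $h=S_{T'}-\frac{S_{T'}(x)}{g(x)}\,g$ is simple and
vanishes on $(T\setminus\{t\})\cup\{x\}$. Since $h(t)=S_{T'}(t)$,
formula~\eqref{eq:sign} for $h$ and $S_{T'}$ gives $\sgn(t-x)=\sgn(t-t')$,
which is false.

We repeat this step with $S_{T'}$ in place of $g$ until all $2r$ given zeros
have been moved. For every $\eta>0$ we obtain $|g(x)|\le|S_{T_\eta}(x)|$, where
$T_\eta$ has $r$ points within distance $\eta$ of each of $y$ and $z$. By
Rolle's theorem, every derivative of $S_{T_\eta}$ of order less than $r$ has a
zero within distance $\eta$ of each end point. By the Arzel\`a--Ascoli theorem,
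$S_{T_\eta}$ converges in $C^{r-1}$ along a sequence $\eta\to0$. The limit $S$
satisfies $\norm{S^{(r)}}\le M$ and has $r$-fold zeros at $y$ and $z$.
Therefore $|g(x)|\le|S(x)|\le\beta_rM(z-y)^r$.
\end{proof}

\begin{rem}\label{rem:beta}
The proof also identifies $\beta_r$, although we do not need its value. The
derivative $S^{(r)}$ takes the values $\pm M$, has at most $r$ sign changes and
is orthogonal to all polynomials of degree less than $r$. On $[-1,1]$, it is
classical that the sign changes must then be the points $\cos(j\pi/(r+1))$,
$j\in[r]$. So the extremal function is the perfect B-spline, which is even and
unimodal. Evaluating it at the midpoint gives
\[
 \beta_r=\frac1{2^r r!}\Big(1+2\sum_{j=1}^{\lfloor r/2\rfloor}
 (-1)^j\cos^r\frac{j\pi}{r+1}\Big).
\]
\end{rem}

We can now express the detector property in terms of weights. The last step of
the following proof is the counting argument of \cite[Lemma~6]{KR}.

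\begin{lem}\label{lem:criterion}
Let $P\subset[0,1]^d$ be finite. If every open box $B$ with $w(B)>\delta$
contains $q$ scattered points of $P$, then $P$ is an $\eps$-detector.
\end{lem}

\begin{proof}
Let $g\in F_{r,M}^1$ be non-zero and let $|g|$ be maximal at $x$. Let $y$ be
the infimum of all $t\in[0,x]$ such that $g$ has fewer than $r$ zeros in
$(t,x)$, and define $z\in[x,1]$ symmetrically. The interval $I=(y,z)$ is
non-empty and contains at most $2r-2$ zeros of $g$. If $y>0$, there are $r$
zeros in $(y-\eta,x)$ for every small $\eta>0$, and \eqref{eq:interpol} gives
$\norm g\le(|I|/a)^r$. The same holds if $z<1$. If $I$ is inner,
Lemma~\ref{lem:spline} on $[y-\eta,z+\eta]$ gives $\norm g\le(|I|/b)^r$. Since
$\norm g\le1$ and $w((0,1))=1$, we have $\norm g\le w(I)^r$ in all cases.

For $f\in F_{r,M}^d$ with $\norm f>\eps$, apply this to each factor. We obtain
an open box of weight greater than $\delta$ in which the zeros of $f$ lie on at
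most $q-1$ hyperplanes of the form $x_i=\mathrm{const}$. Each of them contains
at most one point of a scattered set.
\end{proof}

We use two sources of scattered sets. The first is independent sampling. By
Chernoff's inequality, a binomial variable with mean $\mu$ is smaller than
$\mu/2$ with probability at most $e^{-\mu/8}$. Let $\mathcal T$ be a finite
family of sub-boxes of a fixed box, each of relative volume at least $v$. A
union bound shows that, with positive probability,
\begin{equation}\label{eq:random}
 \big\lceil 8v^{-1}\big(q+\ln(2|\mathcal T|)\big)\big\rceil
\end{equation}
independent uniform points in that box are scattered and put at least $q$
points into every member of $\mathcal T$.

The second source avoids the logarithm of $1/v$ which is usually hidden in
\eqref{eq:random}. Let $p_1,\dots,p_d$ be the first $d$ primes greater than
$8rd$ and let $\Gamma$ be their product. Then $\ln\Gamma\lesssim d\ln(2d)$. A
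\emph{$p$-cell of level} $k\ge0$ is an interval
$[jp^{-k},(j+1)p^{-k})\subset[0,1)$ with integer $j$. We call a set $I$
\emph{$p$-regular} if it is a union of at most two intervals and lies in a
$p$-cell of length at most $p^2|I|$. The next lemma uses the idea of Bukh and
Chao \cite{BC} to select random blocks of a Halton sequence with large bases.
We give a full proof, since we need $q$ points instead of one.

\begin{lem}\label{lem:halton}
For every $v\in(0,1)$ there is a scattered set $Q\subset[0,1)^d$ with
$|Q|\lesssim v^{-1}d\ln(2d)$ that has at least $q$ points in every set
$B=\prod_{i=1}^d I_i$ of volume $v$ for which each $I_i$ is $p_i$-regular.
\end{lem}

\begin{proof}
Let $H(m)$, $m\in\IN_0$, be the Halton sequence. That is, if
$m=\sum_{j\ge0}c_jp_i^j$ in base $p_i$, then the $i$th coordinate of $H(m)$ is
$\sum_{j\ge0}c_jp_i^{-j-1}$. These points are scattered. Put
\[
 \ell=\lceil\Gamma^{-2}v^{-1}\rceil,\qquad R=\Gamma^5,
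\]
and divide the indices $0\le m<R\ell$ into $R$ blocks of $\ell$ consecutive
integers.

\emph{Every $B$ is met by many blocks.} Let $I_i$ lie in a $p_i$-cell of level
$k_i$ with $p_i^{-k_i}\le p_i^2|I_i|$, and put $D=\prod_i p_i^{k_i}$. Then
$v\le1/D\le\Gamma^2v$, and hence
\[
 \ell\le D\qquad\text{and}\qquad R\ell\ge\Gamma^3/v\ge\Gamma^3D .
\]
Let $I_i'$ be the union of all $p_i$-cells of level $k_i+3$ contained in $I_i$.
Since $|I_i'|\ge(1-4/p_i)|I_i|$, the set $B'=\prod_iI_i'$ has volume at least
$v/2$. By the Chinese remainder theorem,
\[
 \{m\mid H(m)\in B'\}=\{m_0+Dj\mid j\in L\},
\]
where $0\le m_0<D$ and $L\subset\IN_0$, and this set has period $\Gamma^3D$
and density $|B'|$. It therefore has at least $R\ell v/4$ elements below
$R\ell$. They lie in different blocks because $D\ge\ell$. Let $\mathcal S(B)$
be the set of these blocks.

\emph{There are few sets $\mathcal S(B)$.} The $i$th coordinate of
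$H(m_0+Dj)$ lies in the given cell of level $k_i$. Which subcell of level
$k_i+3$ it occupies is determined by
\[
 \lfloor m_0/p_i^{k_i}\rfloor+jD/p_i^{k_i}\pmod{p_i^3}.
\]
So $L$ is determined by the following data for each $i$: two residues modulo
$p_i^3$, and four numbers in $\{0,\dots,p_i^3\}$ which describe the position of
$I_i'$ in its cell. This leaves at most $\Gamma^{19}$ possibilities for $L$.

The index $m_0+Dj$ lies in block number $\lfloor\alpha+\alpha'j\rfloor$, where
$\alpha=m_0/\ell\ge0$ and $\alpha'=D/\ell\ge1$. Given $L$, the set
$\mathcal S(B)$ is thus determined by the truth values of the inequalities
\[
 \alpha+\alpha'j\ge t,\qquad 0\le j<R,\quad 1\le t\le R .
\]
They correspond to $R^2$ lines in the $(\alpha,\alpha')$-plane. A small increase
of $\alpha$ moves the point off all lines and changes no truth value. Since the
lines cut the plane into at most $R^4$ regions, there are at most $\Gamma^{39}$
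different sets $\mathcal S(B)$.

\emph{Selection of blocks.} Let $K=8q+1280\ln\Gamma$. If $R\ell\le K/v$, we
take all blocks. Then every $B$ contains at least $\Gamma^3/4\ge q$ points.
Otherwise we select each block independently with probability $K/(R\ell v)$.
The number of selected blocks in $\mathcal S(B)$ has mean at least $K/4$. It is
smaller than $q$ with probability at most $e^{-K/32}\le\Gamma^{-40}$. By
Markov's inequality, more than $2K/v$ indices are selected with probability at
most $1/2$. As $\Gamma^{-1}+1/2<1$, some selection avoids all these events, and
its Halton points form the set $Q$.
\end{proof}

\subsection{Detectors for large derivatives}

Here we prove the upper bound in Theorem~\ref{thm:main}(i). We first treat
boxes of given volume and then transform weight into volume. The translates in
the following proof are again taken from \cite{BC}.

\begin{lem}\label{lem:volume}
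For every $v\in(0,1)$ there is a set $Q\subset[0,1]^d$ with
\[
 |Q|\lesssim v^{-1}\min\big\{d^2\ln(2d),\ d\ln(2d)+\ln(1/v)\big\}
\]
that has $q$ scattered points in every box of volume at least $v$.
\end{lem}

\begin{proof}
It suffices to consider open boxes $B=\prod_iI_i$ of volume $v$.

For the first bound, we translate $B$ modulo one by $\frac j{d+1}(1,\dots,1)$
for $j=0,\dots,d$. Consider a side $I=I_i$ and let $p=p_i$. If $|I|>p^{-2}$,
all translates of $I$ are $p$-regular. Otherwise choose $k$ with
$p^{-k-2}<|I|\le p^{-k-1}$. A translate is $p$-regular if it contains no
multiple of $p^{-k}$. If the translates for $j$ and $j'$ both contain such a
multiple, then $p^k(j-j')/(d+1)$ is within distance $1/p$ of an integer. Since
$p$ is a prime greater than $d+1$, this forces $j=j'$. So each side rules out
at most one $j$, and for some $j$ all sides are regular. We take the $d+1$
opposite translates of the set from Lemma~\ref{lem:halton}.

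For the second bound, choose $k_i$ with $|I_i|/(8d)<2^{-k_i}\le|I_i|/(4d)$ and
round the end points of $I_i$ inwards to multiples of $2^{-k_i}$. The rounded
box has volume at least $v/2$. There are at most $\log_2(8d/v)$ choices for
each $k_i$. Given these, there are at most $\prod_i2^{k_i}\le(8d)^d/v$ choices
for the lower corner and at most $(8d)^d$ choices for the side lengths. Using
$d\ln y\le d\ln d+y$, we see that the logarithm of the number of rounded boxes
is $\lesssim d\ln(2d)+\ln(1/v)$. Now apply \eqref{eq:random}.
\end{proof}

Let $\tau:[0,1]\to[0,\lambda]$ be the increasing bijection with slope $1/a$ on
$[0,a]\cup[1-a,1]$ and slope $1/b$ elsewhere. All slopes are at least $1/b$ by
\eqref{eq:gain}. Hence every interval $I$ satisfies
\begin{equation}\label{eq:tau}
 w(I)\le\min\{1,|\tau(I)|\} .
\end{equation}
We let maps of the interval act on the cube coordinatewise and distinguish two
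cases.

\emph{Case 1: $\kappa+1\ge d\theta/\lambda$.} The map $\tau/\lambda$ sends boxes
of weight greater than $\delta$ to boxes of volume greater than
$v=\delta\lambda^{-d}$. By Lemma~\ref{lem:criterion}, the preimage of the set
from Lemma~\ref{lem:volume} is an $\eps$-detector of size
$\lesssim v^{-1}d^2\ln(2d)$. If $X$ is binomial with parameters $d$ and
$\theta/\lambda$, then
\[
 \Phi(\eps,d)=v^{-1}\,\IP(X\le\kappa).
\]
A binomial variable satisfies $\IP(X\le\lceil\IE X\rceil)\ge1/2$, see
\cite{KB}, so $\IP(X\le\kappa+1)\ge1/2$. Moreover,
\[
 \IP(X=\kappa+1)\le\frac{d\theta}{(\kappa+1)N}\,\IP(X=\kappa)\le2\,\IP(X=\kappa).
\]
It follows that $\IP(X\le\kappa)\ge1/6$ and $v^{-1}\le6\,\Phi(\eps,d)$.

\emph{Case 2: $k:=\kappa+1<d\theta/\lambda$.} Define $t$ by $t/(N+t)=k/d$. Then
$0<t<\theta$, so that $t=\theta^s$ for some $s>1$. Let
$G:[0,\lambda]\to[0,N+t]$ be the piecewise linear interpolant of the values
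\[
 G(j)=j,\qquad G(j+\theta)=j+t,\qquad j=0,\dots,N .
\]
Its slope is one-periodic and takes the smaller of its two values on
$[0,\theta]$. Hence an interval of length $y\le1$ has an image of length at
least $G(y)$. We have $G(y)\ge y^s$, because $G$ interpolates this convex
function at $0$, $\theta$ and $1$. By \eqref{eq:tau}, the bijection
$\psi=(G\circ\tau)/(N+t)$ of $[0,1]$ satisfies $|\psi(I)|\ge w(I)^s/(N+t)$.
Since $\delta>\theta^k$, it sends boxes of weight greater than $\delta$ to
boxes of volume greater than
\[
 v=t^k(N+t)^{-d}.
\]
Let $Y$ be binomial with parameters $d$ and $k/d$. Its most likely value is $k$,
and $\IP(Y<2k)\ge1/2$ by Markov's inequality. Thus
$\binom dkN^{d-k}v=\IP(Y=k)\ge1/(4k)$, and
\[
 v^{-1}\le4k\binom dkN^{d-k}\le4d\binom d\kappa N^{d-\kappa}
 \le4d\,\min\big\{\Phi(\eps,d),(N+1)^d\big\}.
\]
In particular $\ln(1/v)\lesssim d$. By the second bound of
Lemma~\ref{lem:volume}, we get an $\eps$-detector $\psi^{-1}(Q)$ of size
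$\lesssim v^{-1}d\ln(2d)$.

In both cases the detector has $\lesssim d^2\ln(2d)\,\Phi(\eps,d)$ points. Since
$\Phi(\eps,d)\ge\eps^{-1/r}$, the upper bound in Theorem~\ref{thm:main}(i)
follows from \eqref{eq:two-step}.

\subsection{Detectors for moderately large derivatives}

Let $r!<M<2^r r!$ and fix $\eps$. Then $1/2<a<1$, $N=1$ and $\theta=(1-a)/a$.
We prove the upper bounds in \eqref{eq:fixed}. As in the work of Sosnovec
\cite{So} and Litvak \cite{Li} on the dispersion, we keep most coordinates away
from the boundary, so that only boundedly many sides of a box matter.

Choose $\eta>0$, independent of $d$, so small that
\[
 (\theta+3\eta/a)^{\kappa+1}<\delta,\qquad 4\eta\le2a-1,\qquad 2\eta\le a\delta .
\]
Put $Z=[1-a+\eta,\,a-\eta]$. We call an open interval $I\subset[0,1]$
\emph{short} if $|I|\le1-a+3\eta$ and \emph{long} if $|I|>a-\eta$. No interval
is both. A long interval contains $Z$. An interval that is not short meets $Z$
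in an interval of length at least $2\eta$. The intervals
$(j\eta,(j+1)\eta)\subset[0,1]$ with integer $j$ are called \emph{grid
intervals}.

Let $B$ be an open box with $w(B)>\delta$. Since $w(I)\le|I|/a$, it has at most
$\kappa$ short sides and at most $K=\lceil\ln\delta/\ln(1-\eta/a)\rceil$ sides
that are not long. Every side is longer than $2\eta$. Hence every side contains
a grid interval, which can be chosen inside $Z$ unless the side is short.

For $J\subset[d]$ with $|J|\le\kappa$, let $Z_J$ be the box with sides $[0,1]$
for $i\in J$ and $Z$ for $i\notin J$. Let $\mathcal T_J$ be the family of
sub-boxes of $Z_J$ that arise by replacing at most $K$ sides with grid
intervals. If $J$ is the set of short sides of $B$, then $B$ contains a member
of $\mathcal T_J$. There are at most $(1+d/\eta)^K$ members, each of relative
volume at least $\eta^K$. By \eqref{eq:random}, there is a scattered set $P_J$
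with $q$ points in every member of $\mathcal T_J$ and
\[
 |P_J|\lesssim_\eps q+\ln(2d).
\]
By Lemma~\ref{lem:criterion}, the union of the sets $P_J$ is an
$\eps$-detector. Its size is $\lesssim_\eps d^{\kappa+1}$ for $r\ge2$. For
$r=1$ we have $q=1$, and its size is $\lesssim_\eps d^\kappa\ln(2d)$.

It remains to remove the logarithm if $r=1$ and $M^2\theta^\kappa<4\eps$. We
use points on a diagonal, as Sosnovec \cite{So} did for volumes greater than
$1/4$. Since $M=1/a$, we may require in addition that
\[
 (\theta+3\eta/a)^\kappa\,(1/2+\eta)^2a^{-2}\le\delta .
\]
Suppose that $B$ has exactly $\kappa$ short sides. Any two of its other sides
satisfy $|I||I'|>(1/2+\eta)^2$. Hence $|I|+|I'|>1+2\eta$ and
$|I\cap I'|>2\eta$. The intersection of finitely many intervals equals the
intersection of at most two of them. So all sides that are not short contain a
common grid interval. For $|J|=\kappa$ we may therefore replace $P_J$ by the
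set of points whose coordinates are midpoints of grid intervals and coincide
outside $J$. This set has at most $\eta^{-\kappa-1}$ elements, and the detector
now has size
\[
 \lesssim_\eps d^\kappa+d^{\kappa-1}\ln(2d)\lesssim d^\kappa .
\]
In view of \eqref{eq:two-step}, all upper bounds in \eqref{eq:fixed} are proven.

\subsection{Detectors for small derivatives}

We now show that no translates are needed if $M\le2^r r!$. The factor two in
\eqref{eq:gain} pays for cutting an inner side at the boundary of a cell.

\begin{lem}\label{lem:small}
For $r!\le M\le2^r r!$ and $\eps\in(0,1)$ there is an $\eps$-detector $P$ with
\[
 |P|\lesssim d\ln(2d)\,(M/r!)^{d/r}\eps^{-1/r}.
\]
\end{lem}

\begin{proof}
Let $P$ be the set from Lemma~\ref{lem:halton} for $v=a^d\delta$. Let
$B=\prod_iI_i$ be an open box with $w(B)>\delta$. Choose numbers
$0<u_i\le a\,w(I_i)$ with product $v$. Then $u_i\le|I_i|$, and \eqref{eq:gain}
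gives $2u_i\le|I_i|$ if $I_i$ is inner. By Lemmas~\ref{lem:criterion}
and~\ref{lem:halton}, it suffices to find a $p_i$-regular interval of length
$u_i$ in each $I_i$.

We drop the index $i$ and choose $k\ge0$ with $p^{-k-1}<u\le p^{-k}$. An
interval of length $u$ inside a $p$-cell of level $k$ is $p$-regular. If $I$ is
not inner, we take $(0,u)$ or $(1-u,1)$. If $I$ is inner, it contains an
interval $(y,y+2u)$. We take $(y,y+u)$, unless this interval contains a
multiple $z$ of $p^{-k}$. In that case we take $(z,z+u)$.
\end{proof}

For $M=r!$, and hence for all smaller $M$, we obtain a detector with
$\lesssim d\ln(2d)\,\eps^{-1/r}$ points. The second term in
\eqref{eq:two-step} dominates, and we get the upper bound in
Theorem~\ref{thm:main}(iii). For $M>r!$ the bound of Lemma~\ref{lem:small}
dominates, and we get the upper bound in \eqref{eq:fine}.

\begin{rem}
Our detectors are obtained by the probabilistic method. Each of them is fixed
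once and works for the whole class, so the algorithms are deterministic. We do
not give an efficient deterministic procedure for computing these sets.
\end{rem}

\section{Lower bounds}

We begin with the cost of the approximation step. The following bound holds for
every $M$. Its proof linearizes the problem and then uses the standard
extreme point argument for sections of a cube.

\begin{lem}\label{lem:approx}
For all $M>0$, $d\in\IN$ and $\eps\in(0,1/4]$ we have
$n(\eps,d)\gtrsim d^{1+1/r}\eps^{-1/r}$.
\end{lem}

\begin{proof}
Fix a smooth function $\phi$ with support in $(0,1)$, maximum $1$ and minimum
$-1$. Let $h=4\eps/d\le1$. For $k\in\IN$ and $c\in[-1,1]^{d\times k}$ put
\[
 g_c(x)=\sum_{i=1}^d\sum_{j=1}^kc_{ij}\,\phi(kx_i-j+1),\qquad
 f_c=\exp\big(h(g_c-d)\big).
\]
Then $f_c$ is the product of the functions
$\exp\big(h(\sum_jc_{ij}\phi(kx_i-j+1)-1)\big)$. They take values in $(0,1]$.
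By the chain rule, their $r$th derivatives are bounded by $C_rhk^r$, where
$C_r$ depends only on $r$. So $f_c\in F_{r,M}^d$ for
\[
 k=\big\lfloor(M/(C_rh))^{1/r}\big\rfloor .
\]
If this number is zero, then $d/\eps\lesssim1$, and the claim follows from
$n(\eps,d)\ge1$. Otherwise $k\gtrsim(d/\eps)^{1/r}$, and it suffices to show
$n(\eps,d)>dk/4$.

Consider an algorithm that uses $n\le dk/4$ nodes for the constant input $f_0$.
The matrices $c\in[-1,1]^{d\times k}$ for which $g_c$ vanishes at these nodes
form a non-empty polytope. Let $c$ be one of its vertices. All but at most $n$
entries of $c$ are $\pm1$. Hence at least $3d/4$ rows contain such an entry.
For these rows choose $x_i$ such that the inner sum in $g_c$ equals one, and
put $x_i=0$ for the others. Then $g_c(x)\ge3d/4$ and
\[
 f_c(x)-f_{-c}(x)\ge2e^{-4\eps}\sinh(3\eps)\ge6\eps/e>2\eps .
\]
Both $f_c$ and $f_{-c}$ agree with $f_0$ at all nodes. They lead to the same
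output, so the error exceeds $\eps$ for one of them.
\end{proof}

We turn to the cost of the search. Let $M>r!$. Fix an algorithm with error at
most $\eps$ and cost $n(\eps,d)$, and let $P$ be the set of its nodes for the
input zero. Then $P$ is an $\eps$-detector, since $f$ and $-f$ lead to the same
output if $f$ vanishes on $P$. From now on, we require every side to contain
those of its end points that equal $0$ or $1$. We call a box $B$ \emph{heavy}
if $w(B)>\delta$, or if $w(B)=\delta$ and $B$ has a closed side of weight less
than one.

\begin{lem}\label{lem:heavy}
Every heavy box contains a point of $P$. If $r\ge2$ and $j$ of its sides equal
$[0,1]$, then it contains more than $j$ points of $P$.
\end{lem}

\begin{proof}
A closed side of weight less than one has an end point in $(0,1)$. Moving it
slightly outwards increases the weight and adds no point of the finite set $P$.
So we may assume $w(B)>\delta$.

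For every side $I$ there is a function in $F_{r,M}^1$ with norm $w(I)^r$ that
vanishes outside $I$. If $0\in I$, take $a^{-r}(u-x)_+^r$ with
$u=\min\{|I|,a\}$. The case $1\in I$ is symmetric. If $I$ is inner, rescale an
extremal function for $\beta_r$ to a subinterval of length $\min\{|I|,b\}$. The
product of these functions has norm greater than $\eps$ and vanishes outside
$B$. This proves the first claim.

Suppose that $r\ge2$ and that $B$ contains at most $j$ points of $P$. Assign to
each of them its own side $[0,1]$. Replace the corresponding factor by an
affine function of norm one that vanishes at the coordinate of this point. The
new product has the same norm and vanishes on $P$, a contradiction.
\end{proof}

\begin{proof}[The case $M\in(r!,\infty)$]
We refine the packing arguments of \cite{NR,KR}. The interval $[0,1]$ contains
$N$ sides of weight one and, if $\theta>0$, a closed side of weight $\theta$,
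all pairwise disjoint. For $\lambda<2$ these are $[0,a)$ and $[a,1]$. For
$\lambda\ge2$ they are $[0,a)$, $(1-a,1]$, the interval $[a,a+\theta b]$, and
$N-2$ open intervals of length $b$ between $a+\theta b$ and $1-a$.

Choose such sides in the first $d-1$ coordinates, with exactly $k\le\kappa$ of
weight $\theta$. There are $\binom{d-1}kN^{d-1-k}$ ways to do so. In the last
coordinate take $m$ disjoint sides of length $1/m$, where
\[
 m=\max\Big\{1,\Big\lfloor\frac{\theta^k}{2b\delta}\Big\rfloor\Big\}
 \ge\frac{\theta^k}{4b\delta}.
\]
Each resulting box has weight at least $\min\{\theta^k,2\delta\}\ge\delta$. If
the weight equals $\delta$, then $k\ge1$. So all these boxes are heavy, and
they are pairwise disjoint. Lemma~\ref{lem:heavy} and Pascal's rule give
\[
 n(\eps,d)\ge|P|\ge\frac{\Phi(\eps,d-1)}{4b}\ge\frac{\Phi(\eps,d)}{4b\lambda}.
\]
This completes the proof of Theorem~\ref{thm:main}(i).
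\end{proof}

\begin{proof}[The case $M\in(r!,2^r r!)$ with fixed $\eps$]
The term $d^{1+1/r}$ in \eqref{eq:fixed} is covered by Lemma~\ref{lem:approx}.
For the other term we may assume that $d$ is large. Let $j=\lfloor d/2\rfloor$.
Consider the $\binom{d-j}\kappa\gtrsim_\eps d^\kappa$ disjoint boxes whose last
$j$ sides are $[0,1]$ and whose other sides are $[0,a)$ or $[a,1]$, the latter
exactly $\kappa$ times. They are heavy. For $r\ge2$, each contains more than
$j$ points of $P$, so that $|P|\gtrsim_\eps d^{\kappa+1}$. For $r=1$ we get
$|P|\gtrsim_\eps d^\kappa$.

Let $r=1$ and $M^2\theta^\kappa\ge4\eps$, and let $B$ be one of these boxes. We
use an argument of Aistleitner, Hinrichs and Rudolf \cite{AHR}. The sides
$[0,1/2]$ and $(1/2,1]$ have weight $M/2<1$. So $B$ remains heavy if we put
them in place of any two of its last $j$ sides. Consequently the $j$ sets
$\{x\in P\cap B\mid x_i\le1/2\}$ with $i>d-j$ are pairwise different. This
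gives $|P\cap B|\ge\log_2j$ and $|P|\gtrsim_\eps d^\kappa\ln(2d)$.
\end{proof}

\begin{proof}[The case $M\in(r!,2^r r!)$ with $\eps\le\theta^{rd}$]
We have to show $|P|\gtrsim d\,a^{-d}/\delta$. As in the lower bound for the
dispersion in \cite{BC}, we choose a random box and cut off the points inside
it. Here a side can only be cut at one end, and its length must stay comparable
to the lengths in $[1-a,a]$. Points with few coordinates in $[1-a,a]$ may be
expensive to cut off, so they need a separate argument.

Fix $j\in\IN$ with $\theta^j\le1/(8b)$. Since $\Phi(\eps,d)=a^{-d}/\delta$,
part (i) covers the dimensions $d\le j$. So let $m=d-j\ge1$ and note that
$m\gtrsim d$. Choose independent lengths $t_1,\dots,t_m$ with density
$2t/(2a-1)$ on $[1-a,a]$. Let $I_i$ be $[0,t_i)$ or $(1-t_i,1]$, independently
and with equal probability, and let $z_i$ be its end point in $(0,1)$. The
product of the weights of these sides is
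\[
 W=a^{-m}\prod_{i=1}^mt_i\ge\theta^m .
\]
Let $I_{m+1}$ be an open interval of length $\ell=4b\delta/W\le1/2$ whose left
end point is uniform in $(0,1-\ell)$. Let all further sides be $[0,1]$. Since
$b>1$, the resulting box $B$ has weight $4\delta$.

Put $\rho(x)=\min_{i\le m}|x_i-z_i|$. We claim that always
\begin{equation}\label{eq:cut}
 \sum_{x\in P\cap B}\rho(x)>\frac{1-a}2 .
\end{equation}
Indeed, a point $x$ is removed from $B$ by shortening a suitable side by
$\rho(x)$ at the end $z_i$. These sides have length at least $1-a$. If
\eqref{eq:cut} failed, we could remove all points of $P$ and keep at least half
of the weight, which contradicts Lemma~\ref{lem:heavy}.

A direct computation gives $\IE t_i=1/2+2\gamma$ with $\gamma=(a-1/2)^2/3$.
Since $t_i\le1$, the event
\[
 E=\Big\{\sum_{i=1}^mt_i\ge(1/2+\gamma)m\Big\}
\]
has probability at least $\gamma$.

Fix $x\in[0,1]^d$. Multiply the law of $(I_1,\dots,I_m)$ by the density
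$\prod_{i\le m}\mathbf 1_{I_i}(x_i)/t_i$. The result is a probability measure
$\IP_x$. Under it, the $z_i$ are independent and uniform on $[1-a,a]$, and
$I_i$ is the component of $[0,1]\setminus\{z_i\}$ that contains $x_i$. Given
$I_1,\dots,I_m$, the side $I_{m+1}$ contains $x_{m+1}$ with probability at most
$2\ell$. Therefore
\begin{equation}\label{eq:tilt}
 \IE\big[\mathbf 1_B(x)\,\rho(x)\,\mathbf 1_E\big]
 \le8b\delta a^m\,\IE_x\big[\rho(x)\,\mathbf 1_E\big].
\end{equation}

We show that the last expectation is at most $1/(\gamma^2m)$. Call $i\le m$
\emph{central} if $x_i\in[1-a,a]$. For central $i$ and $0\le y\le1$ we have
$\IP_x(|x_i-z_i|>y)\le1-y$. If more than $\gamma m$ indices are central, this
gives
\[
 \IE_x\rho(x)\le\int_0^1(1-y)^{\gamma m}\,\mathrm dy\le\frac1{\gamma m}.
\]
Suppose now that at most $\gamma m$ indices are central. For every other index
we have $\IE_xt_i=1/2$. Under $\IP_x$, the sum of the $t_i$ thus has mean at
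most $(1+\gamma)m/2$ and variance at most $m/4$. Chebyshev's inequality gives
$\IP_x(E)\le1/(\gamma^2m)$, which suffices because $\rho(x)\le1$.

We sum \eqref{eq:tilt} over $x\in P$ and use \eqref{eq:cut} to obtain
\[
 \frac{\gamma(1-a)}2\le|P|\,\frac{8b\delta a^m}{\gamma^2m}.
\]
This is the lower bound in \eqref{eq:fine}, and Theorem~\ref{thm:main}(ii) is
proven.
\end{proof}

\begin{proof}[The case $M\le r!$]
Lemma~\ref{lem:approx} matches the upper bound obtained from
Lemma~\ref{lem:small}. This proves Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{rem}
For $M>r!$ we have not determined $n(\eps,d)$ up to constants jointly in $d$
and $\eps$. The factor $d^2\ln(2d)$ in part (i) and the factor $\ln(2d)$ in
\eqref{eq:fine} remain. The latter has the same size as the gap between the
known bounds for the dispersion in the limit of small volumes, see
\cite{BC,We}.
\end{rem}

\end{document}
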